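\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\def\div{{\rm div}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\def\D{\mathcal{D}}
\def\A{\mathcal{A}}
\def\X{\mathcal{X}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Convergence of generalized adaptive biasing forces\\ in phase space, at any coupling and any friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized adaptive biasing force method of Chipot and Leli\`evre biases each of several reaction coordinates by its own mean force. Its convergence theory concerns overdamped dynamics, whereas simulations use Langevin dynamics. We prove exponential convergence in phase space, for any smooth periodic potential, any number of Cartesian reaction coordinates and every friction $\gamma>0$, when each mean force is conditioned on the coordinate and on its momentum. The rate has the optimal order $\min(\gamma,1/\gamma)$. For the usual bias, conditioned on the coordinate alone, we prove convergence at large friction. Both estimates are uniform in the overdamped limit, and their limiting form is the theorem of Chipot and Leli\`evre without its weak-coupling assumption.
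\end{abstract}

\section{Introduction}

A diffusion that samples a multimodal Boltzmann--Gibbs measure spends most of its time in a few metastable regions. The adaptive biasing force (ABF) method~\cite{DP,LRS} helps it escape by cancelling the mean force along chosen reaction coordinates. With $m$ coordinates, this force is a function of $m$ variables and soon becomes too expensive to estimate. Chipot and Leli\`evre~\cite{CL} proposed to estimate $m$ functions of one variable instead.

We first recall their method. Let $\T=\R/\mathbb Z$, let $V:\T^n\to\R$ be smooth, and take $q_1,\ldots,q_m$, with $1\le m\le n$, as reaction coordinates. The inverse temperature is set to one, and the index $\alpha$ always runs from $1$ to $m$. The dynamics is
\begin{equation}\label{eq:O}
dq_t=(\Gamma_t-\nabla V)(q_t)\,dt+\sqrt2\,dW_t,
\end{equation}
where $W_t$ is a Brownian motion, $\Gamma_t=(\Gamma^1_t,\ldots,\Gamma^m_t,0,\ldots,0)$ and
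\begin{equation}\label{eq:Q}
\Gamma_t^\alpha(q_\alpha)=\E\big(\partial_\alpha V(q_t)\,\big|\,q_{t,\alpha}=q_\alpha\big).
\end{equation}
Theorem~1 of~\cite{CL} gives exponential convergence of the law and of the bias for $m=2$, provided that the two coordinates are weakly coupled.

The same equation appears in entropic optimal transport, under the name of projected Langevin dynamics. Conforti, Lacker and Pal~\cite{CLP} showed that it dissipates entropy through a projected Fisher information. They proved convergence from initial laws with the right marginals, with an exponential rate under a weak-coupling condition. Feng, Sauldubois and Zhang~\cite{FSZ} recently obtained exponential convergence on a product of two tori, for any coupling and any initial law. This covers~\eqref{eq:O} when $n=m=2$. Richer tensor approximations of the bias are studied in~\cite{ELM}.

All these results concern overdamped dynamics, an idealization that is also made in the recent analysis~\cite{BCCHL}. Simulations, including those of~\cite{CL}, use the Langevin dynamics
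\begin{equation}\label{eq:L}
\left\{
\begin{aligned}
dq_t&=p_t\,dt,\\
dp_t&=\big(\Gamma_t(q_t,p_t)-\nabla V(q_t)-\gamma p_t\big)\,dt+\sqrt{2\gamma}\,dW_t,
\end{aligned}
\right.
\end{equation}
of which~\eqref{eq:O} is the formal limit as $\gamma\to\infty$, on the time scale $\gamma$. A kinetic convergence result is available for a regularized adaptive biasing \emph{potential}~\cite{LLM}. We know of none in the literature for the method of~\cite{CL}.

Our aim is to extend the theorem of~\cite{CL} to~\eqref{eq:L}, with no assumption on the coupling. The overdamped proofs use the fact that each reaction coordinate has the marginal laws of a free diffusion. In phase space, the bias~\eqref{eq:Q} loses this property. It is restored by conditioning on the pair $z_\alpha=(q_\alpha,p_\alpha)$:
\begin{equation}\label{eq:QP}
\Gamma_t^\alpha(z_\alpha)=\E\big(\partial_\alpha V(q_t)\,\big|\,(q_{t,\alpha},p_{t,\alpha})=z_\alpha\big).
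\end{equation}
This conditional expectation is familiar from coarse-graining~\cite{DLPSS}. It requires $m$ functions of two variables, and it leads to the same equilibrium as~\eqref{eq:Q}.

We prove that~\eqref{eq:L} with the bias~\eqref{eq:QP} converges exponentially in relative entropy for every $V$, $m$ and $\gamma$. We give an explicit rate, and we show that the best rate is of order $\min(\gamma,1/\gamma)$. With the original bias~\eqref{eq:Q}, we prove convergence for every $V$ and $m$ when $\gamma$ is large enough.

The proof follows Villani's strategy~\cite{V} of adding a twisted Fisher information to the entropy. We use a single mixed derivative, as in~\cite{IOS}, a time-dependent weight, as in~\cite{H}, and the projection of~\cite{CLP}. The difficulty is that differentiating the bias produces cubic terms, which are not small. The main new point is that, after projection, a conditional integration by parts allows the second-order dissipation to absorb them, however strong the coupling.

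Section~\ref{sec:CV} contains the statement and the proof of the result. Section~\ref{sec:disc} discusses nonlinear reaction coordinates, singular initial laws and the limits of the analysis.

\section{A convergence result}\label{sec:CV}

The density $\psi_t$ of $(q_t,p_t)$ solves the Fokker--Planck equation
\begin{equation}\label{eq:FP}
\partial_t\psi+p\cdot\nabla_q\psi+\div_p(G\psi)=\gamma\,\div_p(p\psi+\nabla_p\psi),
\qquad G=\Gamma-\nabla V.
\end{equation}
We write $\Gamma[\psi]$ for the bias computed from $\psi$. The marginals of $\psi$ in $z_\alpha$, $q$ and $q_\alpha$ are denoted by $\psi^\alpha$, $\nu$ and $\nu^\alpha$. Let $\M=(2\pi)^{-n/2}e^{-|p|^2/2}$, viewed as a probability density on $\T^n\times\R^n$, and let $\M_1$ be its analogue on $\T\times\R$. The function $h=\psi/\M$ solves
\begin{equation}\label{eq:h}
\partial_th=Lh+(p-\nabla_p)\cdot(Gh),\qquad L=-p\cdot\nabla_q+\gamma(\Delta_p-p\cdot\nabla_p).
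\end{equation}

The relative entropy and the Fisher information are $H(\psi|\phi)=\int\psi\ln(\psi/\phi)$ and $I(\psi|\phi)=\int|\nabla\ln(\psi/\phi)|^2\psi$. The density $\phi$ satisfies LSI($\rho$) if $2\rho H(\cdot|\phi)\le I(\cdot|\phi)$. The standard Gaussian measure satisfies LSI($1$), and the uniform measure on $\T^n$ satisfies LSI($r$) with
$$r=4\pi^2,$$
see~\cite{BGL}. We often use the following consequence of Pinsker's inequality and of the chain rule for entropy. If the oscillation of $g$ on each level set of a variable $Y$ is at most $2a$, then
\begin{equation}\label{eq:P}
\int\big|\E_\psi(g|Y)-\E_\phi(g|Y)\big|^2\psi\le2a^2H(\psi|\phi).
\end{equation}
The strength of the coupling is measured by
$$\sigma=\frac12\max_\alpha\ \max\big\{\partial_\alpha V(q)-\partial_\alpha V(q'):\ q_\alpha=q'_\alpha\big\}.$$
Thus $\int|\Gamma^\alpha[\psi]-\Gamma^\alpha[\phi]|^2\psi\le2\sigma^2H(\psi|\phi)$ for either bias.

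\subsection{Well-posedness}

We call a probability density $\psi=h\M$ \emph{regular} if $h$ is smooth and positive, and if $h$, $1/h$ and all derivatives of $h$ belong to $L^j(\M)$ for every $j<\infty$.

\begin{proposition}\label{prop:WP}
For either bias, any $\gamma>0$ and any initial law, \eqref{eq:L} has a weak solution, which is unique in law. Two solutions satisfy $\|\psi_t-\phi_t\|_{L^1}\le C_t\|\psi_0-\phi_0\|_{TV}$. If $\psi_0$ is regular, then $\psi_t$ is regular, with bounds that are locally uniform in $t\ge0$, and $t\mapsto h_t$ is $C^1$ in each Sobolev space $W^{l,j}(\M)$, $j<\infty$. The same holds for~\eqref{eq:O}, with $\M$ replaced by $1$.
\end{proposition}

\begin{proof}
The first part is a total variation argument in the spirit of~\cite{BJT}. Fix a time interval $[0,T]$, and let $T_t$ be the semigroup of~\eqref{eq:FP} with $G=0$. Its kernel is Gaussian, with covariance comparable to ${\rm diag}(t^3\,{\rm Id},t\,{\rm Id})$. Hence $\|T_t\,\div_pg\|_{L^1}\le Ct^{-1/2}\|g\|_{L^1}$. For a given bounded measurable $G$, Girsanov's theorem provides a unique weak solution of the linear stochastic equation. Its time marginals have densities, which form the unique solution in $L^\infty(0,T;L^1)$ of
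\begin{equation}\label{eq:mild}
\psi_t=T_t\psi_0-\int_0^tT_{t-u}\,\div_p(G_u\psi_u)\,du.
\end{equation}
Define $\Gamma[\psi]$ for every integrable $\psi\ge0$ as a ratio of integrals, with $0/0=0$. Then
$$\int\big|\Gamma^\alpha[\psi]-\Gamma^\alpha[\phi]\big|\,\phi\le\int\big|\Gamma^\alpha[\psi]-\partial_\alpha V\big|\,|\phi-\psi|\le2\|\partial_\alpha V\|_\infty\|\psi-\phi\|_{L^1}.$$
So $\psi\mapsto(\Gamma[|\psi|]-\nabla V)\psi$ is globally Lipschitz on $L^1$. By Picard iteration, \eqref{eq:mild} with this nonlinearity has a unique solution, which is Lipschitz in $\psi_0$. Freezing its force and using linear uniqueness shows that it is the law of a diffusion. This proves the first two assertions.

Now let $\psi_0$ be regular. Let $X_t$ be the stationary solution of~\eqref{eq:L} with zero force, and let $\mathcal Z_t$ be the Girsanov density associated with $G$. Then $h_t(X_t)=\E(h_0(X_0)\mathcal Z_t|X_t)$. Since $G$ is bounded, $\mathcal Z_t$ has moments of all positive and negative orders. By the Jensen and H\"older inequalities, $h_t$ and $1/h_t$ are bounded in every $L^j(\M)$ on $[0,T]$.

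We gain derivatives by a bootstrap. For $l\in\mathbb N$ and $\theta\in\{0,\frac14,\frac12,\frac34\}$, let $\X^{l+\theta}$ be the set of functions $g$ whose derivatives $\partial g$ of order at most $l$ satisfy, for all $j<\infty$ and $|y|\le1$,
$$\|\partial g\|_{L^j(\M)}\le C_j,\qquad\|\partial g(\cdot+y)-\partial g\|_{L^j(\M)}\le C_j|y|^\theta.$$
For all $j$ and $\delta>0$, H\"older's inequality gives $j'$ such that
\begin{equation}\label{eq:shift}
\|g(\cdot+y)\|_{L^j(\M)}\le e^{\delta|y|^2}\|g\|_{L^{j'}(\M)}\qquad(y\in\R^{2n}).
\end{equation}
Consequently, each $\X^a$ is an algebra containing the polynomials in $p$. It is stable under integration of some of the variables against $\M$, and it contains $1/g$ whenever $g\in\X^a$ and $1/g\in\X^0$. The inverses of the marginals of $h$ lie in $\X^0$ by Jensen's inequality. Therefore $Gh$ is bounded in $\X^a$ on $[0,T]$ whenever $h$ is.

We have $e^{tL}g(x)=\E g(J_tx+\Xi_t)$, where $J_t(q,p)=(q-\gamma^{-1}(1-e^{-\gamma t})p,e^{-\gamma t}p)$ and $\Xi_t$ is a centered Gaussian vector with covariance comparable to ${\rm diag}(t^3\,{\rm Id},t\,{\rm Id})$. Composition with $J_t$ is bounded on $\X^a$. Split $\Xi_t$ into two independent Gaussian vectors. The first is isotropic, with variance $\epsilon^2$ equal to a small multiple of $t^3$. The second has covariance comparable to that of $\Xi_t$.

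Convolution with the first maps $\X^a$ into $\X^{a+1/4}$ with bounds $O(\epsilon^{-1/4})$. Indeed, by~\eqref{eq:shift}, it turns a function of $\X^\theta$ into one whose gradient is $O(\epsilon^{\theta-1})$ and whose increments are $O(\min(|y|^\theta,|y|\epsilon^{\theta-1}))$. Integration by parts against the second removes one $p$-derivative at the cost $O(t^{-1/2})$. Thus $e^{tL}(p_i-\partial_{p_i})$ maps $\X^a$ into $\X^{a+1/4}$ with bounds $O(t^{-7/8})$, which are integrable. Duhamel's formula for~\eqref{eq:h} and induction show that $h$ is bounded in every $\X^a$. Time regularity then follows from~\eqref{eq:h}.

For~\eqref{eq:O}, the same argument applies with the heat semigroup.
\end{proof}

For a regular solution, $\ln h$, the bias and all the conditional expectations below have derivatives in every $L^j(\M)$. This justifies the differentiations and integrations by parts that follow.

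\subsection{Behavior of the marginals}

Write $\E_\alpha=\E_\psi(\cdot|z_\alpha)$, and set
$$B_\alpha=\E_\alpha(\partial_\alpha V),\qquad B=(B_1,\ldots,B_m,0,\ldots,0),\qquad\eta=\Gamma-B.$$
Integrating~\eqref{eq:FP} over all variables but $z_\alpha$ gives the following.

\begin{proposition}\label{prop:marg}
The marginal $\psi^\alpha$ solves~\eqref{eq:FP} on $\T\times\R$ with force $\eta_\alpha$. For the bias~\eqref{eq:QP}, this force is zero.
\end{proposition}

\subsection{Stationary state}

\begin{proposition}
There are smooth functions $A^\alpha_\infty:\T\to\R$ such that
$$\nu_\infty(q)=\exp\Big(-V(q)+\sum_\alpha A^\alpha_\infty(q_\alpha)\Big)$$
has marginals $\nu_\infty^\alpha=1$. The density $\nu_\infty$ is stationary for~\eqref{eq:O}, and $\psi_\infty=\nu_\infty\M$ is stationary for~\eqref{eq:L} with either bias. In each case the stationary bias is $\Gamma^\alpha_\infty=(A^\alpha_\infty)'$.
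\end{proposition}

\begin{proof}
We use the solvability of the multimarginal Schr\"odinger system~\cite{CaL}: if a kernel on $\T^m$ is bounded above and away from zero, then its product with $\exp(\sum_\alpha A^\alpha_\infty(q_\alpha))$ has uniform marginals for some bounded functions $A^\alpha_\infty$. Apply this to the kernel $\int e^{-V}dq_{m+1}\cdots dq_n$. The identity $\nu^\alpha_\infty=1$ expresses $e^{-A^\alpha_\infty}$ as an integral that is smooth in $q_\alpha$. Differentiating it gives $(A^\alpha_\infty)'=\E_{\nu_\infty}(\partial_\alpha V|q_\alpha)$. Since $p$ and $q$ are independent under $\psi_\infty$, both biases take this value. Then $G=\nabla\ln\nu_\infty$, which gives stationarity.
\end{proof}

\subsection{Convergence}

The rate will be expressed through a static constant. It is a version of the projected logarithmic Sobolev constant of~\cite{CLP} that allows non-uniform marginals. For a smooth positive probability density $\nu$ on $\T^n$, set
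$$\bar I(\nu)=\min_a\int\Big|\nabla\ln\frac\nu{\nu_\infty}-a\Big|^2\nu,\qquad I_M(\nu)=\sum_\alpha I(\nu^\alpha|1),$$
where the minimum is over the fields $a=(a_1(q_1),\ldots,a_m(q_m),0,\ldots,0)$.

\begin{definition}
We denote by $\Lambda$ the supremum of the numbers $\mu\in[0,r]$ for which there is $N_0<\infty$ such that, for all such $\nu$,
\begin{equation}\label{eq:PLSI}
2\mu H(\nu|\nu_\infty)\le\bar I(\nu)+N_0I_M(\nu).
\end{equation}
\end{definition}

The constants used in~\cite{CL} are the following. The conditional laws of $\nu_\infty$ given $q_\alpha$ all satisfy LSI($\rho_\alpha$), and $\kappa_\alpha$ is the supremum norm of the gradient of $\partial_\alpha V$ in the variables other than $q_\alpha$.

\begin{proposition}\label{prop:Lambda}
For all $V$ and $m$, we have $\Lambda\ge r\exp(-\osc\ln\nu_\infty-2m\sigma)>0$. If $m=2$, we also have
\begin{equation}\label{eq:weak}
\Lambda\ge\min\Big\{r,\ \max\Big(\rho_1-\frac{\kappa_2^2}{\rho_2},\ \rho_2-\frac{\kappa_1^2}{\rho_1}\Big)\Big\}.
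\end{equation}
\end{proposition}

\begin{proof}
Let $f=\ln(\nu/\nu_\infty)$ and $H=H(\nu|\nu_\infty)$. Let $b_\alpha=\E_\nu(\partial_\alpha V|q_\alpha)-(A^\alpha_\infty)'$, and $b_i=0$ for $i>m$. Then $|b_\alpha|\le2\sigma$, and $\int b_\alpha^2\nu\le2\sigma^2H$ by~\eqref{eq:P}. The minimizer in $\bar I$ is
\begin{equation}\label{eq:minim}
\E_\nu(\partial_\alpha f|q_\alpha)=b_\alpha+(\ln\nu^\alpha)',
\end{equation}
so that $\int|\nabla f-b|^2\nu=\bar I+I_M$.

Write $b=\nabla\Theta+\bar b$, where $\bar b$ is a constant vector and $\Theta=\sum_\alpha\Theta_\alpha(q_\alpha)$ is periodic. We have $\osc\Theta_\alpha\le\|b_\alpha\|_{L^1(\T)}\le2\sigma$. Normalize $\Theta$ so that $\tilde\nu=e^\Theta\nu_\infty$ is a probability density, and put $g=\nu/\tilde\nu$. Since $\nabla f-b=\nabla\ln g-\bar b$ and $\int\nabla g=0$,
$$\int|\nabla\ln g|^2g\le\int|\nabla f-b|^2g\le\frac{\bar I+I_M}{\min\tilde\nu}.$$
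The Holley--Stroock comparison~\cite{BGL} bounds the entropy of $g$ under $\tilde\nu$ by $\max\tilde\nu$ times its entropy under the uniform measure. Hence
$$2rH(\nu|\tilde\nu)\le\exp(\osc\ln\nu_\infty+2m\sigma)\,(\bar I+I_M).$$
Next, $\int\Theta\nu_\infty=-H(\nu_\infty|\tilde\nu)\le0$, and therefore
$$H-H(\nu|\tilde\nu)=\int\Theta\nu\le\sum_\alpha\int\Theta_\alpha(\nu^\alpha-1)\le\sum_\alpha\|b_\alpha\|_{L^1}\|\nu^\alpha-1\|_{L^1}.$$
Here $\|b_\alpha\|_{L^1}\le\int|b_\alpha|\nu^\alpha+2\sigma\|\nu^\alpha-1\|_{L^1}\le3\sigma\sqrt{2H}$ and $\|\nu^\alpha-1\|_{L^1}^2\le I_M/r$. So the last sum is at most $\delta H+C_\delta I_M$ for any $\delta>0$. This proves the first bound.

For $m=2$, dropping the first component in $\bar I$ and using~\eqref{eq:minim} gives
$$\bar I\ge\int|\nabla_{q_2,\ldots,q_n}f|^2\nu-(1+\delta)\int b_2^2\nu-(1+\delta^{-1})I_M.$$
The first integral is at least $2\rho_1(H-H(\nu^1|1))\ge2\rho_1H-\rho_1I_M/r$. As in~\cite{CL}, we use the fact that LSI($\rho$) implies the transport inequality $W_1^2\le2H/\rho$~\cite{OV}. Applied to the conditional laws given $q_2$, it yields $\int b_2^2\nu\le2\kappa_2^2H/\rho_2$. Letting $\delta\to0$ and exchanging the indices proves~\eqref{eq:weak}.
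\end{proof}

Write $H(t)=H(\psi_t|\psi_\infty)$ for~\eqref{eq:L} and $H(t)=H(\nu_t|\nu_\infty)$ for~\eqref{eq:O}. We say that a dynamics \emph{converges at rate $\lambda$} if there is $C<\infty$ such that, for every initial law of finite entropy,
\begin{equation}\label{eq:rate}
H(t)\le Ce^{-2\lambda t}H(0)\qquad(t\ge0).
\end{equation}
With $\|\nabla^2V\|_\infty$ the supremum of the operator norm of the Hessian, set
$$k=\big(2\|\nabla^2V\|_\infty+\sigma^2+r\big)^{1/2},\qquad\tau_\gamma=\frac1\gamma\Big(\gamma+8k+\frac{16\sigma^2}\gamma\Big)^2.$$
Our main result is the following.

\begin{theorem}\label{th:CV}
Let $V$ be any smooth function on $\T^n$, let $1\le m\le n$, and let $0<\mu<\Lambda$.
\begin{enumerate}
\item[(i)] For every $\gamma>0$, the dynamics~\eqref{eq:L} with the bias~\eqref{eq:QP} converges at rate $\mu/\tau_\gamma$. For any $\gamma_0>0$, the constant $C$ can be chosen independent of $\gamma\ge\gamma_0$.
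\item[(ii)] There is $c_*>0$, depending only on $V$ and $m$, such that this dynamics converges at rate $c_*\min(\gamma,1/\gamma)$ for every $\gamma>0$. It converges at no rate larger than $\min(\gamma,r/\gamma)$.
\item[(iii)] There is $\gamma_0<\infty$ such that, for all $\gamma\ge\gamma_0$, the dynamics~\eqref{eq:L} with the bias~\eqref{eq:Q} converges at rate $\mu/\gamma$, with $C$ independent of $\gamma$.
\item[(iv)] The overdamped dynamics~\eqref{eq:O} converges at rate $\mu$.
\end{enumerate}
In all cases the law and the bias converge at the same rate: for $t>0$,
\begin{equation}\label{eq:bias}
\|\psi_t-\psi_\infty\|_{L^1}^2\le2H(t),\qquad\int\big|\Gamma^\alpha_t-(A^\alpha_\infty)'\big|^2\M_1\le12\sigma^2H(t),
\end{equation}
with $\nu$ in place of $\psi$ in case (iv).
\end{theorem}

Since $\tau_\gamma\sim\gamma$ as $\gamma\to\infty$, the estimates (i) and (iii) lose nothing against (iv) on the time scale $\gamma$. Part (iv) is the easy endpoint, included for comparison. For $n=m=2$, exponential convergence in that case is due to~\cite{FSZ}.

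Theorem~1 of~\cite{CL} concerns case (iv) with $m=2$. It gives the rate $\min(\lambda_0-\varepsilon,r)$, where $2\lambda_0$ is the smallest eigenvalue of the matrix\footnote{This is the value given by the differential system in the proof of~\cite{CL}. The formula printed there has $\kappa_1\kappa_2$ in place of $\kappa_1^2\kappa_2^2$.}
$$\begin{pmatrix}\rho_1&-\kappa_2^2/\rho_2\\-\kappa_1^2/\rho_1&\rho_2\end{pmatrix}.$$
This eigenvalue is positive only if $\rho_1\rho_2>\kappa_1\kappa_2$. It has a nonnegative left eigenvector, so it is at most the larger row sum. By~\eqref{eq:weak}, $\Lambda\ge\min(2\lambda_0,r)$. Thus Theorem~\ref{th:CV} contains that result, up to an arbitrarily small loss on $r$, and carries its rate over to finite friction.

Finally, adding to $V$ a sum of functions of the single variables $q_\alpha$ changes neither the dynamics nor $\nu_\infty$, $\sigma$ and $\Lambda$. One may minimize $k$ over such changes. The rate in (i) is then insensitive to separable barriers along the reaction coordinates, however high they are.

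The rest of this section proves Theorem~\ref{th:CV}. It is enough to prove~\eqref{eq:rate} for regular initial laws. Indeed, by truncation and mollification, any law of finite entropy is an $L^1$ limit of regular ones whose entropies converge. One then concludes by Proposition~\ref{prop:WP} and lower semicontinuity of the entropy.

\subsection{Dissipation of the projected Fisher information}

Let $\psi$ be a regular solution, for either bias. We denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the scalar product and the norm of $L^2(\psi_t)$. Call a vector field \emph{diagonal} if it has the form $(Z_1(z_1),\ldots,Z_m(z_m),0,\ldots,0)$. Set
$$v=\ln h+V,\qquad\ell=\sum_\alpha\ln(\psi^\alpha/\M_1),\qquad s=\nabla_p\ell.$$
The orthogonal projections of $\nabla_pv$ and $\nabla_qv$ onto the diagonal fields are $s$ and $\nabla_q\ell+B$. So
$$P=\nabla_pv-s,\qquad Q=\nabla_qv-\nabla_q\ell-B$$
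are orthogonal to all diagonal fields. We also set
$$I_p=\|\nabla_pv\|^2=\|P\|^2+\|s\|^2,\qquad H_M=\sum_\alpha H(\psi^\alpha|\M_1)\le mH.$$

If $\psi$ and $\phi$ solve~\eqref{eq:FP} with forces $G$ and $\tilde G$, integration by parts gives
\begin{equation}\label{eq:relent}
\frac d{dt}H(\psi|\phi)=-\gamma\Big\|\nabla_p\ln\frac\psi\phi\Big\|^2+\Big\langle G-\tilde G,\nabla_p\ln\frac\psi\phi\Big\rangle.
\end{equation}
Apply this to $(\psi,\psi_\infty)$ and to $(\psi^\alpha,\M_1)$. Since $\Gamma-\Gamma_\infty$ is diagonal and has norm at most $\sigma\sqrt{2mH}$, we get
\begin{equation}\label{eq:dH}
\dot H\le-\gamma I_p+\sigma\sqrt{2mH}\,\|s\|,\qquad\dot H_M=-\gamma\|s\|^2+\langle\eta,s\rangle.
\end{equation}

To obtain dissipation in $q$, fix a time $t_0$ and define, for $t\ge t_0$,
$$\zeta=k+\frac{2\sigma^2}\gamma,\qquad\omega=\gamma+\zeta,\qquad\chi(t)=1-e^{-\omega(t-t_0)},\qquad D=\chi\nabla_q+\omega\nabla_p,$$
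$$R=\chi Q+\omega P,\qquad S=D\ell,\qquad\eta'_\alpha=D_\alpha\eta_\alpha.$$

\begin{lemma}\label{lem:main}
For $t\ge t_0$,
\begin{align}
\frac d{dt}\|R\|^2&\le-\omega\|R\|^2+16\omega\zeta^2I_p+8\gamma\|\nabla_pS\|^2+\frac2\gamma\|\eta'\|^2,\label{eq:dR}\\
\frac d{dt}\|S\|^2&\le-\omega\|S\|^2+2\omega\zeta^2\|s\|^2-\gamma\|\nabla_pS\|^2+2\omega\|\eta\|^2+\frac1\gamma\|\eta'\|^2.\label{eq:dS}
\end{align}
\end{lemma}

\begin{proof}
Let $\A=L+(2\gamma\nabla_pv-G)\cdot\nabla_p$. The sum of $\A$ and of the generator of~\eqref{eq:L} is $2\gamma\psi^{-1}\div_p(\psi\nabla_p\,\cdot)$. Hence $\frac d{dt}\int g\psi=\int(\partial_tg-\A g)\psi$, and so
\begin{equation}\label{eq:square}
\frac12\frac d{dt}\|g\|^2=\langle g,(\partial_t-\A)g\rangle-\gamma\|\nabla_pg\|^2.
\end{equation}
By~\eqref{eq:h} and $LV=-p\cdot\nabla V$,
$$\partial_tv=Lv+\gamma|\nabla_pv|^2-G\cdot\nabla_pv+(p-\nabla_p)\cdot\Gamma.$$
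Since $\dot\chi=\omega(1-\chi)$ and $[\partial_{p_i},L]=-\partial_{q_i}-\gamma\partial_{p_i}$, we have $\dot\chi\partial_{q_i}+[D_i,L]=-\omega D_i+\omega\zeta\partial_{p_i}$. As $\Gamma$ is diagonal, it follows that
\begin{equation}\label{eq:Dv}
\begin{aligned}
(\partial_t-\A)D_iv={}&-\omega D_iv+\omega\zeta\,\partial_{p_i}v+\chi(\nabla^2V\,\nabla_pv)_i\\
&-(D_i\Gamma^i)\,\partial_{p_i}v+D_i\big((p_i-\partial_{p_i})\Gamma^i\big).
\end{aligned}
\end{equation}

\emph{Projection.} We have $R=Dv-Z$, where $Z=S+\chi B$ is diagonal. Put $F=B-\nabla V$, so that $G=F+\eta$, $\E_\alpha F_\alpha=0$ and $\E_\alpha F_\alpha^2\le\sigma^2$. Put also $y_i=\partial_{p_i}Z_i$. Write $\equiv$ for equality up to the components of a diagonal field. Then $(\partial_t-\A)Z_i\equiv-(2\gamma P_i-F_i)y_i$, and~\eqref{eq:Dv} gives
\begin{equation}\label{eq:R}
(\partial_t-\A)R_i\equiv-\omega R_i+\omega\zeta P_i+\chi(\nabla^2V\,\nabla_pv)_i-(D_i\Gamma^i)P_i+(2\gamma P_i-F_i)y_i.
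\end{equation}
The omitted terms, which include the time derivative and the second derivatives of $B$, are orthogonal to $R$.

\emph{Derivatives of conditional expectations.} For $\partial\in\{\partial_{q_\alpha},\partial_{p_\alpha}\}$,
\begin{equation}\label{eq:cond}
\partial\,\E_\alpha g=\E_\alpha(\partial g)+\Cov(g,\partial\ln h\,|\,z_\alpha).
\end{equation}
Define
$$x_\alpha=\E_\alpha(F_\alpha R_\alpha),\qquad\theta_\alpha=\E_\alpha(P_\alpha R_\alpha),\qquad K_\alpha=\E_\alpha(\partial_\alpha^2V)-\Var(\partial_\alpha V|z_\alpha).$$
Taking $g=\partial_\alpha V$ in~\eqref{eq:cond} gives
\begin{equation}\label{eq:DB}
\partial_{p_\alpha}B_\alpha=-\E_\alpha(F_\alpha P_\alpha),\qquad D_\alpha B_\alpha=\chi K_\alpha-x_\alpha.
\end{equation}
Taking $g=R_\alpha$, for which $\E_\alpha g=0$, gives $\theta_\alpha=-\E_\alpha(\partial_{p_\alpha}R_\alpha)$. Therefore
\begin{equation}\label{eq:xy}
\|x\|\le\sigma\|R\|,\qquad\|y\|\le\|\nabla_pS\|+\sigma\|P\|,\qquad\|\theta\|\le\|\nabla_pR\|.
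\end{equation}
The last inequality is the important one, since it controls the quadratic quantity $\theta$ by the dissipation in~\eqref{eq:square}.

\emph{The cubic terms.} Let $K={\rm diag}(K_1,\ldots,K_m,0,\ldots,0)$. From~\eqref{eq:square}, \eqref{eq:R}, \eqref{eq:DB} and~\eqref{eq:xy},
$$\frac12\frac d{dt}\|R\|^2\le-\omega\|R\|^2+\omega\zeta\langle R,P\rangle+\chi\langle R,\nabla^2V\,\nabla_pv-KP\rangle+\mathcal N,$$
where
$$\mathcal N=-\gamma\|\theta\|^2+\langle x-\eta'+2\gamma y,\theta\rangle-\langle x,y\rangle.$$
Maximizing over $\theta$, we find
$$\mathcal N\le\frac{\|x-\eta'\|^2}{4\gamma}+\gamma\|y\|^2-\langle\eta',y\rangle\le\frac{\|x\|^2}{2\gamma}+2\gamma\|y\|^2+\frac{\|\eta'\|^2}\gamma.$$
Moreover $\|\nabla^2V\,\nabla_pv-KP\|\le k^2\sqrt{I_p}\le\omega\zeta\sqrt{I_p}$. Hence
$$\frac d{dt}\|R\|^2\le-\Big(2\omega-\frac{\sigma^2}\gamma\Big)\|R\|^2+4\omega\zeta\|R\|\sqrt{I_p}+8\gamma\sigma^2I_p+8\gamma\|\nabla_pS\|^2+\frac2\gamma\|\eta'\|^2.$$
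Now $\sigma^2/\gamma\le\omega/2$, $\gamma\sigma^2\le\omega\zeta^2$ and $4\omega\zeta\|R\|\sqrt{I_p}\le\frac\omega2\|R\|^2+8\omega\zeta^2I_p$. This proves~\eqref{eq:dR}.

\emph{The marginals.} By Proposition~\ref{prop:marg}, the identities~\eqref{eq:square} and~\eqref{eq:Dv} apply to $\psi^\alpha$, with $V$ replaced by $0$ and $\Gamma$ by $\eta_\alpha$. The second line of~\eqref{eq:Dv} then equals
$$(p_\alpha-s_\alpha-\partial_{p_\alpha})\eta'_\alpha+\omega\eta_\alpha=-\frac1{\psi^\alpha}\partial_{p_\alpha}(\eta'_\alpha\psi^\alpha)+\omega\eta_\alpha.$$
Integrating by parts and summing over $\alpha$,
$$\frac12\frac d{dt}\|S\|^2=-\gamma\|\nabla_pS\|^2-\omega\|S\|^2+\omega\langle S,\zeta s+\eta\rangle+\sum_\alpha\langle\partial_{p_\alpha}S_\alpha,\eta'_\alpha\rangle.$$
Young's inequality gives~\eqref{eq:dS}.
\end{proof}

We next bound the entropies and the error terms by
$$X_1=\|R\|+\Omega\|P\|,\qquad X_2=\|S\|+\Omega\|s\|,\qquad\text{where }\Omega=\omega+2\zeta=\gamma+3\zeta.$$

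\begin{lemma}\label{lem:coerc}
If~\eqref{eq:PLSI} holds with $\mu\le r$, then
\begin{equation}\label{eq:coerc}
\chi\sqrt{2\mu H}\le X_1+(1+\sqrt{N_0})X_2,\qquad\chi\sqrt{2\mu H_M}\le X_2.
\end{equation}
For the bias~\eqref{eq:Q}, there is $C$, depending only on $V$ and $m$, such that
\begin{equation}\label{eq:eta}
\|\eta\|\le\frac C\Omega(X_1+X_2),\qquad\|\eta'\|\le C(X_1+X_2).
\end{equation}
\end{lemma}

\begin{proof}
By the chain rule and the Gaussian LSI,
\begin{equation}\label{eq:chain}
H=H(\nu|\nu_\infty)+H(\psi|\nu\M),\qquad H(\psi|\nu\M)\le I_p/2.
\end{equation}
We have $\nabla\ln\nu+\nabla V=\E_\psi(Q+\nabla_q\ell+B\,|\,q)$. Let $\bar B_\alpha(q_\alpha)=\int B_\alpha\M_1\,dp_\alpha$. The oscillation of $B_\alpha(q_\alpha,\cdot)$ is at most $2\sigma$. Apply Pinsker's inequality to the law of $p_\alpha$ given $q$, and sum over $\alpha$ using the superadditivity of entropy relative to a product measure. This gives
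$$\|\E_\psi(B|q)-\bar B\|^2\le2\sigma^2H(\psi|\nu\M)\le\sigma^2I_p.$$
Take $a=\bar B-\Gamma_\infty$ in the definition of $\bar I$. By Jensen's inequality,
$$\bar I(\nu)^{1/2}\le\|Q\|+\|\nabla_q\ell\|+\sigma\sqrt{I_p},\qquad I_M(\nu)\le\|\nabla_q\ell\|^2.$$
As $\sigma\le\zeta$ and $\sqrt\mu\le\zeta$, \eqref{eq:PLSI} and~\eqref{eq:chain} yield
$$\sqrt{2\mu H}\le\|Q\|+2\zeta(\|P\|+\|s\|)+(1+\sqrt{N_0})\|\nabla_q\ell\|.$$
Tensorization gives $2H_M\le r^{-1}\|\nabla_q\ell\|^2+\|s\|^2$. Both inequalities in~\eqref{eq:coerc} now follow from
\begin{equation}\label{eq:QR}
\chi\|Q\|\le\|R\|+\omega\|P\|,\qquad\chi\|\nabla_q\ell\|\le\|S\|+\omega\|s\|.
\end{equation}

Consider now the bias~\eqref{eq:Q}. For a bounded function $g(q)$, inequality~\eqref{eq:P} with $\phi=\nu\M$ and $Y=z_\alpha$ gives
\begin{equation}\label{eq:two}
\|\E_\alpha g-\E_\psi(g|q_\alpha)\|\le\|g\|_\infty\sqrt{I_p}\le\|g\|_\infty(X_1+X_2)/\Omega.
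\end{equation}
With $g=\partial_\alpha V$, this is the bound on $\eta$. Define $\bar K_\alpha$ like $K_\alpha$, but conditioning on $q_\alpha$ only. The analogue of~\eqref{eq:cond} gives $\partial_{q_\alpha}\Gamma^\alpha=\bar K_\alpha+\Cov(\partial_\alpha V,\partial_{q_\alpha}v\,|\,q_\alpha)$. Since $\partial_{q_\alpha}v-\Gamma^\alpha=Q_\alpha+\partial_{q_\alpha}\ell-\eta_\alpha$, we obtain from~\eqref{eq:DB}
$$\eta'_\alpha=\chi(\bar K_\alpha-K_\alpha)+x_\alpha+\chi\Cov\big(\partial_\alpha V,\,Q_\alpha+\partial_{q_\alpha}\ell-\eta_\alpha\,\big|\,q_\alpha\big).$$
The first term is bounded by~\eqref{eq:two}, applied to $\partial_\alpha^2V$, $(\partial_\alpha V)^2$ and $\partial_\alpha V$. The second is bounded by~\eqref{eq:xy}. The third has norm at most $\sigma\chi(\|Q\|+\|\nabla_q\ell\|+\|\eta\|)$, and we conclude by~\eqref{eq:QR} and $\Omega\ge1$.
\end{proof}

\subsection{Proof of the explicit rates}

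\begin{proof}[Proof of (i) and (iii)]
Fix $\mu<\Lambda$, a corresponding $N_0$, and $\delta\in(0,1/2)$. We consider $\gamma\ge\gamma_0$ in case (i) and $\gamma\ge1$ in case (iii). The constants $C$ and $N$ below are uniform in these ranges.

By~\eqref{eq:dH},
\begin{equation}\label{eq:crude}
\dot H+\frac\gamma2I_p\le\frac{m\sigma^2}\gamma H.
\end{equation}
Hence $H\le CH(0)$ on $[0,1]$, and we can choose $t_0\in[0,1]$ such that $\gamma I_p(t_0)\le CH(0)$.

For $N\ge8$, define
$$\Phi=H+c\|R\|^2+N\big(H_M+c\|S\|^2\big),\qquad c=\frac\gamma{4\omega\zeta(\gamma+7\zeta)}.$$
Note that $c\omega^2\le\gamma$. Since $\chi(t_0)=0$,
$$\Phi(t_0)\le(1+Nm)H(t_0)+N\gamma I_p(t_0)\le CNH(0).$$
Set $\D=\D_1+N\D_2$, where
$$\D_1=\frac\gamma{\gamma+7\zeta}\Big(\frac{\|R\|^2}{4\zeta}+\Omega\|P\|^2\Big),\qquad\D_2=\frac\gamma{\gamma+7\zeta}\Big(\frac{\|S\|^2}{4\zeta}+\Omega\|s\|^2\Big).$$
We have $\gamma-16c\omega\zeta^2=\gamma\Omega/(\gamma+7\zeta)$. So~\eqref{eq:dH} and Lemma~\ref{lem:main} give
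\begin{equation}\label{eq:dPhi}
\dot\Phi\le-\D+\sigma\sqrt{2mH}\,\|s\|+N\mathcal E,\qquad\mathcal E=\|\eta\|\|s\|+2c\omega\|\eta\|^2+\frac{2c}\gamma\|\eta'\|^2.
\end{equation}
The terms in $\|\nabla_pS\|^2$ have been dropped because $N\ge8$.

Write $\tau=\tau_\gamma=(\gamma+8\zeta)^2/\gamma$. Since $4\zeta+\Omega=\gamma+7\zeta$, the Cauchy--Schwarz inequality gives $X_1^2\le(\gamma+7\zeta)^2\D_1/\gamma$. Also $2rc\|R\|^2\le2r\D_1/\omega\le2\zeta^2\D_1/\gamma$. The same computation applies to $X_2$, so that
\begin{equation}\label{eq:XD}
X_1^2+2rc\|R\|^2\le\tau\D_1,\qquad X_2^2+2rc\|S\|^2\le\tau\D_2.
\end{equation}
If $\delta N\ge(1+\delta^{-1})(1+\sqrt{N_0})^2$, then~\eqref{eq:coerc} and~\eqref{eq:XD} imply
\begin{equation}\label{eq:PhiD}
2\mu\chi^2\Phi\le(1+\delta)\tau\D.
\end{equation}
Next, $\|s\|^2\le\tau\D_2/\Omega^2$, and $\tau/\Omega$ is bounded in our range of $\gamma$. So we can fix $N$ large enough that, in addition,
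$$\sigma\sqrt{2mH}\,\|s\|\le\frac\delta\tau H+\frac{m\sigma^2\tau^2}{2\delta\Omega^2}\D_2\le\frac\delta\tau\Phi+\delta\D.$$

In case (i), $\mathcal E=0$. In case (iii), we use~\eqref{eq:eta} together with $c\omega\le1$, $c\le1/\gamma$ and $\tau\le C\gamma$ to get
$$\mathcal E\le\frac C{\gamma^2}(X_1^2+X_2^2)\le\frac C\gamma\D.$$
Thus $N\mathcal E\le\delta\D$ for all large $\gamma$. In both cases, \eqref{eq:dPhi} and~\eqref{eq:PhiD} give
$$\dot\Phi\le-\frac1\tau\Big(2\mu\chi^2\,\frac{1-2\delta}{1+\delta}-\delta\Big)\Phi\qquad(t\ge t_0).$$
We have $\int_{t_0}^\infty(1-\chi^2)\le2/\omega\le1$, $\tau\ge1$ and $H\le\Phi$. Gronwall's lemma therefore gives~\eqref{eq:rate} with $\lambda\tau=\mu(1-2\delta)/(1+\delta)-\delta/2$. Since $\mu<\Lambda$ and $\delta$ are arbitrary, (i) follows. So does (iii), because $\tau_\gamma/\gamma\to1$.
\end{proof}

\begin{proof}[Proof of (iv) and of~\eqref{eq:bias}]
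For~\eqref{eq:O}, the marginals $\nu^\alpha$ solve the heat equation. So $H_M=\sum_\alpha H(\nu^\alpha|1)$ satisfies $\dot H_M=-I_M\le-2rH_M$. With the notation of~\eqref{eq:minim},
$$\dot H=-\int\nabla f\cdot(\nabla f-b)\,\nu=-\bar I-I_M-\sum_\alpha\int b_\alpha(\nu^\alpha)'\le-\bar I+\delta H+C_\delta I_M.$$
By~\eqref{eq:PLSI} and $\mu<r$, the function $\Phi=H+NH_M$ satisfies $\dot\Phi\le-(2\mu-\delta)\Phi$ for $N$ large. Since $H\le\Phi\le(1+Nm)H$, this proves (iv).

The first inequality in~\eqref{eq:bias} is Pinsker's. For the second, let $b_\alpha=\Gamma^\alpha_t-(A^\alpha_\infty)'$, so that $|b_\alpha|\le2\sigma$. The squared Hellinger distance is at most the relative entropy. With~\eqref{eq:P}, this gives
$$\int b_\alpha^2\M_1\le2\int b_\alpha^2\psi^\alpha+8\sigma^2\int\big(\sqrt{\psi^\alpha}-\sqrt{\M_1}\big)^2\le12\sigma^2H.$$
In case (iv), apply this to $\psi=\nu\M$.
\end{proof}

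\subsection{Small friction}

When $\sigma>0$, the rate in (i) is only of order $\gamma^3$ as $\gamma\to0$. To reach the order $\gamma$, we regard the solution as a controlled solution of the equation with friction one. Controlled kinetic equations are also used in the linear theory~\cite{LL}. We need a uniform bound on the law of the position.

\begin{lemma}\label{lem:bound}
Consider~\eqref{eq:L} with $\gamma=1$ and a bounded measurable force $G$. For every initial law and every $t\ge1$, the density of $q_t$ is bounded by a constant depending only on $n$ and $\|G\|_\infty$.
\end{lemma}

\begin{proof}
By a time shift, we may take $t=1$. Let $\vartheta_u=1-e^{u-1}$ and $Y_u=q_u+\vartheta_up_u\in\T^n$. Then $Y_1=q_1$ and $dY_u=\vartheta_u(G_u\,du+\sqrt2\,dW_u)$. Let $g_u$ be the periodized centered Gaussian density with variance $2\int_u^1\vartheta^2$, which is comparable to $(1-u)^3$. By It\^o's formula, the density of $Y_1$ at almost every $y$ is
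$$\E g_0(y-Y_0)-\int_0^1\vartheta_u\,\E\big(G_u\cdot\nabla g_u(y-Y_u)\big)\,du.$$
The first term and the integral over $[0,\frac12]$ are bounded. For $u\ge\frac12$, the density of $Y_u$ is uniformly bounded when $G=0$. By Girsanov's theorem and H\"older's inequality, for any $j>1$,
$$\vartheta_u\,\E|\nabla g_u(y-Y_u)|\le C_j(1-u)\|\nabla g_u\|_{L^j(\T^n)}\le C_j'(1-u)^{-\frac12-\frac{3n}2(1-\frac1j)}.$$
This is integrable when $j$ is close to $1$.
\end{proof}

\begin{proof}[Proof of (ii)]
For $\gamma\ge1$, we have $\tau_\gamma\le\gamma\tau_1$, and the lower bound on the rate follows from (i). Let $\gamma\le1$. Below, only the constants written $C_\gamma$ depend on $\gamma$.

The density $\psi$ also solves~\eqref{eq:FP} with friction one and force $G+(1-\gamma)\nabla_pv$. Given $t\ge T\ge1$, let $(\phi_u)_{u\ge t-T}$ be the solution of the nonlinear equation with friction one and bias~\eqref{eq:QP}, started from $\phi_{t-T}=\psi_{t-T}$. By~\eqref{eq:relent} and~\eqref{eq:P},
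$$\frac d{du}H(\psi_u|\phi_u)\le\frac14\big\|\Gamma[\psi]-\Gamma[\phi]+(1-\gamma)\nabla_pv\big\|^2\le m\sigma^2H(\psi_u|\phi_u)+\frac12I_p(u).$$
Thus $2H(\psi_t|\phi_t)\le e^{m\sigma^2T}\int_{t-T}^tI_p$.

Let $\tilde\nu$ be the position marginal of $\phi_t$. By Lemma~\ref{lem:bound}, $\tilde\nu/\nu_\infty\le C_0$, where $C_0\ge1$ depends only on $V$ and $m$. The variational formula for entropy, and the inequality $(x-1)^2\le2C_0(x\ln x-x+1)$ on $[0,C_0]$, give
$$H(\nu_t|\nu_\infty)\le2H(\nu_t|\tilde\nu)+\ln\int\frac{\tilde\nu^2}{\nu_\infty}\le2H(\psi_t|\phi_t)+2C_0H(\phi_t|\psi_\infty).$$
By (i) at friction one, we can fix $T$, independent of $\gamma$, such that the last term is at most $H(t-T)/4$. With~\eqref{eq:chain}, we obtain
$$H(t)\le\frac12I_p(t)+e^{m\sigma^2T}\int_{t-T}^tI_p+\frac14H(t-T)\qquad(t\ge T).$$
Let $a>0$ satisfy $e^{aT}\le2$. Multiply by $e^{at}$, integrate in time, and absorb the last term on the left. This gives
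\begin{equation}\label{eq:int}
\int_0^te^{au}H(u)\,du\le C_1\int_0^te^{au}I_p(u)\,du+4\int_0^TH(u)\,du,\qquad C_1=1+4Te^{m\sigma^2T}.
\end{equation}
The last integral is at most $C_\gamma H(0)$ by~\eqref{eq:crude}. Choose
$$a=\gamma\min\Big(\frac1{2C_1},\frac{\ln2}T,\frac1{100}\Big).$$

By Proposition~\ref{prop:marg}, each $\psi^\alpha$ solves the equation with $n=m=1$ and $V=0$, for which $\sigma=0$, $k=2\pi$ and $\Lambda=r$. Since $r/(1+16\pi)^2>1/100$, part (i) gives $H_M(t)\le C_\gamma e^{-\gamma t/50}H(0)$. Together with $\dot H_M=-\gamma\|s\|^2$, this yields $\int_0^\infty e^{au}\|s\|^2du\le C_\gamma H(0)$. Finally, by~\eqref{eq:dH},
$$\frac d{dt}\big(e^{at}H\big)\le e^{at}\Big(2aH-\gamma I_p+\frac{m\sigma^2}{2a}\|s\|^2\Big).$$
Integrating, and using~\eqref{eq:int} and $2aC_1\le\gamma$, we get $e^{at}H(t)\le C_\gamma H(0)$. This is the lower bound on the rate.

For the upper bound, Proposition~\ref{prop:marg} shows that
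$$\int p_\alpha\psi_t=e^{-\gamma t}\int p_\alpha\psi_0,\qquad\int e^{2i\pi(q_\alpha+p_\alpha/\gamma)}\psi_t=e^{-rt/\gamma}\int e^{2i\pi(q_\alpha+p_\alpha/\gamma)}\psi_0.$$
Both left-hand sides have modulus at most $\sqrt{2H(\psi_t^\alpha|\M_1)}\le\sqrt{2H(t)}$, the first by the variational formula for entropy and the second by Pinsker's inequality. Both are nonzero for a suitable regular $\psi_0$. So~\eqref{eq:rate} forces $\lambda\le\min(\gamma,r/\gamma)$.
\end{proof}

\section{Discussion and generalizations}\label{sec:disc}

\subsection{Nonlinear reaction coordinates}

Theorem~\ref{th:CV} is stated for Cartesian coordinates, which is the setting of the extended-variable form of the method~\cite{Z}. Let $U$ be a smooth potential on $\T^d$, and let $\xi_1,\ldots,\xi_m:\T^d\to\T$ be arbitrary smooth maps. Attach an auxiliary variable $q_\alpha$ to each $\xi_\alpha$ through the potential
$$V(q_1,\ldots,q_m,x)=U(x)+\kappa\sum_\alpha\big(1-\cos2\pi(q_\alpha-\xi_\alpha(x))\big),\qquad\kappa>0.$$
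Here $\sigma\le2\pi\kappa$. The theorem applies for every stiffness $\kappa$, and it needs no orthogonality or nondegeneracy of the $\nabla\xi_\alpha$. The absence of a weak-coupling condition is useful here, because $\kappa$ must be large for $q_\alpha$ to follow $\xi_\alpha(x)$.

\subsection{Singular initial laws}

Simulations often start from a fixed configuration, for which $H(0)=\infty$. The convergence statements then apply from time $1$, provided that $\E|p_0|^2<\infty$. To see this, freeze the force $G$ of the solution. Let $\phi_x$ and $\phi_x^0$ be the laws at time $1$ of the linear dynamics started from $x$, with forces $G$ and $0$. Girsanov's theorem gives $H(\phi_x|\phi^0_x)\le\|G\|_\infty^2/(4\gamma)$, and the density $\phi_x^0$ is bounded uniformly in $x$. Hence $H(\phi_x|\psi_\infty)\le C+\frac12\int|p|^2\phi_x$. By convexity, $H(1)\le C(1+\E|p_0|^2)$, with $C$ depending on $V$, $m$ and $\gamma$.

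\subsection{Limits of the analysis}

For the position-only bias~\eqref{eq:Q}, we prove nothing below the threshold $\gamma_0$, because the error $\mathcal E$ in~\eqref{eq:dPhi} is no longer small there. In part (ii), we have not made $c_*$ explicit, and the prefactor obtained is not uniform as $\gamma\to0$. The general lower bound on $\Lambda$ deteriorates exponentially with the coupling and with $m$, so convergence alone does not show that strongly coupled coordinates are an efficient choice. Finally, as in the theorem of~\cite{CL}, the conditional expectations are exact. Their approximation by replicas or by time averages is not treated.

\end{document}
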